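# Population Size versus State-Space Size in Linear Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to a Nash equilibrium $N$ agents can come in a linear mean-field game with discount factor $\beta$. The agents start from a stationary mean-field distribution and act on their own current states, while a deviating agent may observe everybody. For two classes of games we determine the worst-case error, up to powers of $\log N$, jointly in $N$ and the size of the state space. Under Saldi's Lipschitz and strong convexity assumptions, with a state space of dimension $d$ and equilibrium dynamics with Lipschitz constant $\kappa\le1$, the error is
$$N^{-1}+\min(d,N)\,N^{-1-\theta},\qquad \theta=\log_2\frac1{\beta\kappa^2}.$$
For finite games with a fixed set of at least two actions, costs in $[0,1]$ and at most $2^h$ states, where $h\ge4(\log_2N)^2$, it is
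$$N^{-1/2}+\big(\min(h,\sqrt N)/N\big)^{b},\qquad b=\log_2\frac1\beta .$$
The mean-field equilibrium policy attains the upper bounds. The lower bounds use games that depend on $N$. They hold for all profiles of memoryless local policies, even those tuned to $N$, to time and to the agent.

## 1. Introduction

This paper studies linear mean-field games (MFGs), introduced by Saldi [14]. In every period, the cost and the transition of an agent depend on one partner drawn at random from the population. As in classical MFGs [9, 11], one solves the infinite population problem and hands the resulting mean-field equilibrium (MFE) policy to $N$ agents.

Saldi [14, Theorem 4.5] proves that this gives an approximate Nash equilibrium. In contrast with [15], the deviating agent may observe all states. The error bound involves the covering number of the Lipschitz functions on the state space, so on a cube it decays like a power of $1/\log N$. For finite state and action spaces, [14, Section 5.2] leaves the required population unquantified unless the cost is regularized. Our goal is to find the true dependence on the state space, and to decide whether other local policies can do better.

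For a fixed finite state space, Yardim, Goldman and He [17] prove an $O(N^{-1/2})$ bound when the population dynamics are non-expansive. For $\beta>1/\sqrt2$, they also give a six-state game, nonlinear in the mean-field term, in which the MFE policy has error $\Omega(N^{-\log_2(1/\beta)})$. Bounds of order $1/N$ are known for linear-quadratic games; see [12] for a recent one. For general Lipschitz kernels on $\mathbb R^d$ with $d\ge3$, Vuckovic [16] obtains the rate $N^{-1/d}$ for the empirical measure in Wasserstein distance, and shows that a linear kernel attains it. Han, Hu and Long [8] avoid this rate in some continuous-time models by using smaller classes of test functions. These works do not give matching bounds on the Nash error as the state space grows.

The state of an agent at time $t$ is computed from at most $2^t$ ancestors. The classical analysis of random pairwise interactions bounds the probability that two ancestors coincide [7], which is of order $4^t/N$. We show that a state with $h$ bits can detect such coincidences only with probability of order $2^th/N$, up to a polynomial in $t$. The closest idea we know is the streaming switching lemma of Jaeger and Tessaro [10] and Dinur [4], which limits how well a bounded memory distinguishes sampling with and without replacement. We need a version for branching computations, with high moments, and we prove it by a different method.

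### 1.1. Contributions

1. Under the assumptions of [14] and $\beta\kappa^2<1$, Theorem 4.4 bounds the error of the MFE policy by $C[N^{-1}+(\log N)^6\min(d,N)N^{-1-\theta}]$. This is $O(1/N)$ in every fixed dimension. On the whole range $\beta\kappa<1$ allowed in [14], it gives $C\sqrt{d\log N/N}$.

2. For $\kappa\le1$, Theorem 5.3 matches the first bound up to logarithms, for all profiles of memoryless local policies. The dimension is therefore irrelevant when $\beta\kappa^2\le1/2$. When $\beta\kappa^2>1/2$, the optimal error stays near $1/N$ until $d\approx N^\theta$, then grows linearly in $d$, and levels off at $d\approx N$.

3. Theorems 4.3 and 5.4 give the corresponding bounds for finite games with at most $2^h$ states, with no convexity or contraction assumption. The lower bound needs $h\ge4\log^2N$ and uses two actions. Up to logarithms, the number of states matters exactly when $\beta>1/2$.

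**Notation.** We write $[N]=\{1,\dots,N\}$ and $a\wedge a'=\min(a,a')$, and $\log$ has base 2. The $L^p$ norm of a random variable is $\|\cdot\|_p$, the Euclidean norm is $|\cdot|$, and the $\ell^1$ norm is $|\cdot|_1$. The Wasserstein distance of order 1 is $W_1$. The empirical measure of a vector $Y$ is $e[Y]$, and $Y_S=(Y_i)_{i\in S}$. Positive constants $C,c$ may change from line to line. They never depend on $N$, on time or on the state space.

## 2. Preliminary Definitions and Results

In this section, $Y_1,\dots,Y_N$ are independent, but need not have the same law. We use two known inequalities.

*McDiarmid's inequality* [13]. If changing $Y_i$ changes $\Phi(Y)$ by at most $c_i$, then $\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le\exp(\lambda^2\sum_ic_i^2/8)$ for all real $\lambda$.

*Finner's inequality* [5]. Consider finitely many bounded functions $H_u$ of $Y_{S_u}$, and weights $\alpha_u>0$ with $\sum_{u:\,i\in S_u}\alpha_u\le1$ for every $i$. Then
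$$\ln\mathbb E\exp\Big(\sum_u\alpha_uH_u\Big)\le\sum_u\alpha_u\ln\mathbb Ee^{H_u}.\tag{1}$$

**Lemma 2.1.** *Let $h,p\ge1$, and let $(Z_j)$ be a family of at most $2^h$ random variables.*

*(i) If $\mathbb Ee^{\lambda Z_j}\le e^{\lambda^2\sigma^2}$ for all $\lambda$ and $j$, then $\|\max_j|Z_j|\|_p\le C\sigma\sqrt{ph}$.*

*(ii) If $\mathbb Ee^{\pm Z_j/\sigma}\le e^3$ for all $j$, then $\|\max_j|Z_j|\|_p\le C\sigma ph$.*

*Proof.* For $r\ge1$, the hypotheses give $\|Z_j\|_r\le C\sigma\sqrt r$ and $\|Z_j\|_r\le C\sigma r$, respectively. Take $r=ph$ and use $\|\max_j|Z_j|\|_p\le2^{h/r}\max_j\|Z_j\|_r$. ∎

A random set $I\subset[N]$ is an *$m$-sample* if $I\subset\{1,U_1,\dots,U_m\}$, where the $U_l$ are i.i.d. uniform on $[N]$ and $(I,U_1,\dots,U_m)$ is independent of $Y$.

The next lemma is our main tool. Part (i) is a standard bound for averages in which each variable is rarely read; compare [6]. Part (ii) says that revealing one sample moves the mean of a statistic of another by $O(m/N)$, with exponential tails.

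**Lemma 2.2.** *Let $G$ be a measurable function of $m$ variables with values in an interval of length 1. Put $\delta=m/N$ and*
$$\Phi=N^{-m}\sum_{u\in[N]^m}G(Y_{u_1},\dots,Y_{u_m}),\qquad B_S=\mathbb E[\Phi\mid Y_S]-\mathbb E\Phi\quad(S\subset[N]).$$

*(i) For all $S$ and $\lambda$, we have $\mathbb E\big[e^{\lambda(\Phi-\mathbb E[\Phi|Y_S])}\mid Y_S\big]\le e^{\lambda^2\delta/8}$.*

*(ii) For every $m$-sample $I$, we have $\mathbb Ee^{\pm B_I/\delta}\le e^3$.*

*Proof.* Write $G_u=G(Y_{u_1},\dots,Y_{u_m})$ and $\alpha_u=N^{-m}/\delta$. A given index occurs in at most a fraction $\delta$ of the tuples $u$. Hence (1) applies, and $\sum_u\alpha_u=1/\delta$.

For (i), condition on $Y_S$ and take $H_u=\lambda\delta(G_u-\mathbb E[G_u|Y_S])$. By Hoeffding's lemma, each logarithm on the right of (1) is at most $\lambda^2\delta^2/8$.

For (ii), define
$$D_{u,i}=\mathbb E[G_u|Y_{[i]}]-\mathbb E[G_u|Y_{[i-1]}],\qquad v_i=\sum_u\alpha_u\,\mathbb ED_{u,i}^2 .$$
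We have $\sum_i\mathbb ED_{u,i}^2\le1$, and $D_{u,i}=0$ unless $i$ occurs in $u$. Therefore
$$0\le v_i\le1,\qquad\sum_iv_i\le N/m.\tag{2}$$

Fix $S$ and take $H_u=\pm(\mathbb E[G_u|Y_S]-\mathbb EG_u)$. By independence,
$$\mathbb E[D_{u,i}|Y_S]=\mathbb E[G_u|Y_{S\cap[i]}]-\mathbb E[G_u|Y_{S\cap[i-1]}].$$
These variables are orthogonal, vanish for $i\notin S$, and sum to $\pm H_u$. Jensen's inequality gives $\mathbb EH_u^2\le\sum_{i\in S}\mathbb ED_{u,i}^2$. Since $H_u$ is centered and $|H_u|\le1$, we also have $\ln\mathbb Ee^{H_u}\le\mathbb EH_u^2$. Thus (1) yields
$$\mathbb Ee^{\pm B_S/\delta}\le\exp\sum_{i\in S}v_i.$$
Finally, average over $S=I$, and use (2) and $e^v\le1+2v$ on $[0,1]$:
$$\mathbb Ee^{\pm B_I/\delta}\le e\Big(\frac1N\sum_ie^{v_i}\Big)^m\le e\,(1+2/m)^m\le e^3.\qquad∎$$

We will also use an elementary estimate. For fixed $\gamma,w>0$ and $j\ge0$, and all $y\ge1$,
$$\sum_{t\ge0}(t+1)^j\,2^{-\gamma t}\min\{1,(2^t/y)^w\}\le C(\log2y)^{j+1}y^{-(\gamma\wedge w)}.\tag{3}$$
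Indeed, each term with $2^t\le y$ is at most $(\log 2y)^jy^{-(\gamma\wedge w)}$, and the remaining terms sum to at most $C(\log 2y)^jy^{-\gamma}$.

## 3. Linear Mean-Field Games

A game consists of a compact metric state space $\mathsf X$ of diameter at most 1, an action space $\mathsf A$, a kernel $\bar p(\cdot|x,a,z)$, a bounded cost $\bar c(x,a,z)$ and a discount factor $\beta\in(0,1)$. A measure in place of $z$ denotes integration over $z$.

There are $N\ge2$ agents, with state vector $\mathbf x(t)$ and mean-field term $e_t=e[\mathbf x(t)]$. After agent $i$ chooses $a_i(t)$, it receives a partner $j_i(t)$. The partners are i.i.d. uniform on $[N]$. With $z_i(t)=x_{j_i(t)}(t)$, the agent pays $\bar c(x_i(t),a_i(t),z_i(t))$ and moves according to $\bar p(\cdot|x_i(t),a_i(t),z_i(t))$, using independent noise.

A *policy* draws $a_i(t)$ from a law that may depend on $t$ and $\mathbf x(0),\dots,\mathbf x(t)$. It is *local* if this law depends only on $t$ and $x_i(t)$. Agents randomize independently. Let $J_i(\boldsymbol\pi)$ be the expected discounted cost of agent $i$ under the profile $\boldsymbol\pi$.

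**Definition 1 (Nash error).** The Nash error of $\boldsymbol\pi$ is
$$\mathcal E_N(\boldsymbol\pi)=\max_i\Big[J_i(\boldsymbol\pi)-\inf_\gamma J_i(\gamma,\boldsymbol\pi_{-i})\Big],$$
where the infimum is over all policies.

Our lower bounds use only stationary deviations, so all results also hold for the definition in [14].

### 3.1. Stationary Infinite Population Limit

Given a probability measure $\mu^*$, let $V$ solve the optimality equation
$$V(x)=\min_aF(x,a,\mu^*),\qquad F(x,a,z):=\bar c(x,a,z)+\beta\int V(y)\,\bar p(dy|x,a,z).$$
Given also a stationary local policy $\pi^*$, define
$$q(\cdot|x,z)=\int\bar p(\cdot|x,a,z)\,\pi^*(da|x),\qquad Q\nu=\iint q(\cdot|x,z)\,\nu(dx)\,\nu(dz).$$

**Definition 2 (Stationary MFE).** The pair $(\mu^*,\pi^*)$ is an MFE if $Q\mu^*=\mu^*$, and $\pi^*$ is optimal for an agent whose initial state and partners' states are i.i.d. with law $\mu^*$.

We fix an MFE and write $\boldsymbol\pi^*=(\pi^*,\dots,\pi^*)$. As in [14], the initial states are i.i.d. with law $\mu^*$. Telescoping $\beta^tV(x_1(t))$ shows that, for any profile and any initial law,
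$$J_1=\mathbb EV(x_1(0))+\sum_t\beta^t\,\mathbb E\big[F(x_1(t),a_1(t),e_t)-V(x_1(t))\big].\tag{4}$$

### 3.2. Assumptions

A game is **finite with $h$ bits** if $\mathsf A$ is finite, $|\mathsf X|\le2^h$ with $h\ge1$, and $0\le\bar c\le1$. We then give $\mathsf X$ the discrete metric and put $\kappa=2$. Constants depend only on $\beta$ and $|\mathsf A|$.

A game is **regular with parameters $(d,\kappa)$**, where $1\le d\le\infty$ and $\kappa>0$, if the following hold.

- **(a)** For each $\delta\in(0,1]$, at most $(3/\delta)^d$ closed balls of radius $\delta$ cover $\mathsf X$. The set $\mathsf A\subset\mathbb R^n$ is compact and convex.
- **(b)** The cost $\bar c$ is $L$-Lipschitz in each argument.
- **(c)** The kernel $\bar p$ is $W_1$-Lipschitz in $x,a,z$ with constants $K_1,K_2,K_3$, and is affine in $a$.
- **(d)** The function $F$ is differentiable and $\rho$-strongly convex in $a$, and $\nabla_aF$ is $L$-Lipschitz in $x$ and in $z$.
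- **(e)** For every $x$, the action $\pi^*(x)$ is the minimizer of $F(x,\cdot,\mu^*)$. The map $\pi^*$ is $L^*$-Lipschitz, and $K_1+K_2L^*+K_3\le\kappa<1/\beta$.

Here constants depend only on $\beta,\kappa,L,L^*,K_2,\rho$ and $\mathsf A$. Value iteration shows that $V$ is $L/(1-\beta K_1)$-Lipschitz, so $F$ is Lipschitz. The covering condition holds for every set of diameter at most 1 in a $d$-dimensional normed space, and it is void for $d=\infty$.

After normalizing the diameter, assumptions (a)–(e) and Lemma 3.1 of [14] imply these conditions. Only affinity needs a comment. Assumption (d) there makes $\bar c+\beta\int f\,d\bar p$ convex in $a$ for every nonnegative Lipschitz $f$. Apply it to $\lambda(\sup|f|\pm f)$, divide by $\lambda$, and let $\lambda\to\infty$. Both $\int f\,d\bar p$ and its negative are then convex in $a$, so $\bar p$ is affine.

### 3.3. Properties Shared by the Two Classes

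**(P1)** The kernel $q$ is $W_1$-Lipschitz in $x$ and in $z$, with constants whose sum is at most $\kappa$. Hence $W_1(Q\nu,Q\nu')\le\kappa W_1(\nu,\nu')$. In a finite game, both constants can be taken to be 1.

**(P2)** There are a kernel $q_0$ and a constant $\Gamma\ge1$ such that $\bar p(\cdot|x,a,z)\le\Gamma q_0(\cdot|x,z)$ for all $x,a,z$. In a finite game, average over the actions. In a regular game, take $q_0=\bar p(\cdot|x,a_0,z)$ with $a_0$ in the relative interior of $\mathsf A$. For some $\Gamma$ depending only on $\mathsf A$, every $a$ admits $a'\in\mathsf A$ with $a_0=\Gamma^{-1}a+(1-\Gamma^{-1})a'$. Affinity gives the claim.

**(P3)** There is a finite $1/N$-net $\mathsf X^\circ\subset\mathsf X$ with at most $2^h$ points. In a regular game we put $h=d\log(3N)$. In a finite game we take $\mathsf X^\circ=\mathsf X$. Let $x^\circ$ be a nearest point of the net, with ties broken in a fixed order.

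A *test function* is a measurable $g(x,z)$ that is 1-Lipschitz in $z$ and satisfies $|g(x,z)-g(x^\circ,z)|\le1/N$. Every function that is 1-Lipschitz in each variable is a test function.

## 4. Approximate Equilibrium under the MFE Policy

In this section, we bound $\mathcal E_N(\boldsymbol\pi^*)$. Instead of estimating $W_1(e_t,\mu^*)$, we estimate what agent 1 experiences through a test function:
$$\Delta_t(g)=\int g(x_1(t),z)\,(e_t-\mu^*)(dz).$$

Put $m_s=2^s\wedge N$ and $\bar\kappa=\max(1,\kappa)$. For finite games define
$$\sigma_s=\sqrt{2^s/N},\qquad\tau_s=\frac{2^s(2^s\wedge h)}N.$$
For regular games define
$$\sigma_s=\frac{\bar\kappa^s}{\sqrt N},\qquad\tau_s=\frac{\kappa^s\sqrt{m_s(m_s\wedge h)}+\bar\kappa^s}N .$$
In both cases,
$$\tau_s\ge\bar\kappa^s/N,\qquad\kappa^{s-j}\tau_j\le\tau_s\quad(j\le s).\tag{5}$$

The first lemma follows one period's sampling error through $s$ steps of the mean-field dynamics.

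**Lemma 4.1.** *Consider a finite or regular game. Let $Y_1,\dots,Y_N$ be independent states, let $\nu$ be the average of their laws, and put $R_s=Q^se[Y]$. For a test function $g$, set*
$$\Phi_x=\int g(x,z)R_s(dz),\qquad B_{x,S}=\mathbb E[\Phi_x|Y_S]-\mathbb E\Phi_x,\qquad B^*_S=\frac2N+\max_{x\in\mathsf X^\circ}|B_{x,S}| .$$
*Then $|B_{x,S}|\le B_S^*$ for all $x$, and the following hold for $p\ge1$.*

*(i) $\mathbb E\big[|\Phi_x-\mathbb E[\Phi_x|Y_S]|^p\mid Y_S\big]^{1/p}\le Cp\,\sigma_s$ for all $x$ and $S$.*

*(ii) $\|B_I^*\|_p\le Cp\,\tau_s$ for every $2^s$-sample $I$.*

*(iii) $W_1(\mathbb ER_s,Q^s\nu)\le Cs\,\tau_s$.*

*Proof.* The first assertion follows from $|\Phi_x-\Phi_{x^\circ}|\le1/N$.

We use the following representation of $R_s$. Place $Y_{U_1},\dots,Y_{U_{2^s}}$ at the leaves of a binary tree of depth $s$, with the $U_l$ i.i.d. uniform. Draw the state of each internal vertex from $q$, applied to the states of its two children. Given $Y$, the state $\zeta$ of the root has law $R_s$. Since $g(x,\cdot)$ has oscillation at most 1, $\Phi_x$ has the form in Lemma 2.2 with $m=2^s$.

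By (P1), changing one $Y_i$ changes $\Phi_x$ by at most $\kappa^s/N$. As $|I|\le2m_s$, we always have
$$|B_{x,I}|\le2m_s\kappa^s/N.\tag{6}$$

*Proof of (i) and (ii) for finite games.* Lemmas 2.2(i) and 2.1(i) give (i). Lemmas 2.2(ii) and 2.1(ii) give $\|\max_x|B_{x,I}|\|_p\le Cph2^s/N$. Taking the better of this bound and (6) proves (ii).

*Proof of (i) and (ii) for regular games.* McDiarmid's inequality, applied conditionally on $Y_S$, gives (i). Applied to $B_{x,I}$ for fixed $I$, it gives $\mathbb Ee^{\lambda B_{x,I}}\le\exp(\lambda^2m_s\kappa^{2s}/N^2)$. By Lemma 2.1(i), the maximum over the net has norm at most $C\kappa^s\sqrt{m_sph}/N$. Together with (6), this proves (ii).

*Proof of (iii).* Let $f$ be 1-Lipschitz, and take the test function $g(x,z)=\kappa^{-1}\int f(y)\,q(dy|x,z)$. Then
$$\int f\,d\big(\mathbb ER_{s+1}-Q(\mathbb ER_s)\big)=\kappa\,\mathbb E\int(\Phi_x-\mathbb E\Phi_x)\,R_s(dx)=\kappa\,\mathbb EB_{\zeta,I},$$
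where $I=\{U_1,\dots,U_{2^s}\}$. For the last equality, condition on the $U_l$, on the noise in the tree and on $Y_I$. This fixes $\zeta$ and leaves the law of the other $Y_i$ unchanged.

By (ii), the right side is at most $C\kappa\tau_s$ in absolute value. Hence $\omega_s=W_1(\mathbb ER_s,Q^s\nu)$ satisfies $\omega_0=0$ and $\omega_{s+1}\le\kappa\omega_s+C\kappa\tau_s$. Now (5) gives (iii). ∎

We next add up the errors from all periods, and allow agent 1 to deviate.

**Lemma 4.2.** *In a finite or regular game, suppose that agents $2,\dots,N$ use $\pi^*$. For every policy of agent 1 and every test function $g$,*
$$\mathbb E\,\Delta_t(g)^2\le C\eta_t^2,\qquad\eta_t:=\min\Big\{1,\;(t+1)\sum_{s=0}^t(\sigma_s+\tau_s)\Big\}.$$

*Proof.* Clearly $|\Delta_t(g)|\le1$. We obtain the other bound in two steps.

**Step 1.** Suppose that agent 1 moves by the kernel $q_0$ of (P2), and call the resulting law $\mathbb P_0$. With $e_{-1}=\mu^*$, we use the telescoping sum familiar from particle methods [3]:
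$$e_t-\mu^*=\sum_{r=0}^t\big(Q^{t-r}e_r-Q^{t-r+1}e_{r-1}\big).$$

Fix $r$, put $s=t-r$, and condition on the states before time $r$. The coordinates of $Y=\mathbf x(r)$ are then independent. Only agent 1 may use a kernel other than $q$, so their average law $\nu$ satisfies $W_1(\nu,Qe_{r-1})\le1/N$.

Realize the transitions by independent noise variables. Let $\Omega$ collect the partners and noises of periods $r,\dots,t-1$; it is independent of $Y$. Define the *ancestors* of agent 1 by
$$I_t=\{1\},\qquad I_l=I_{l+1}\cup\{j_i(l):i\in I_{l+1}\}.\tag{7}$$
Constructing $I=I_r$ reveals at most $2^s-1$ partners, each uniform given those revealed earlier. After padding this list with independent uniform indices, we see that $I$ is a $2^s$-sample. Moreover, $x_1(t)$ is a function of $(\Omega,Y_I)$.

The contribution of period $r$ to $\Delta_t(g)$ is the following expression, evaluated at $x=x_1(t)$ and $S=I$:
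$$\big(\Phi_x-\mathbb E[\Phi_x|Y_S]\big)+B_{x,S}+\int g(x,z)\,\big(\mathbb ER_s-Q^{s+1}e_{r-1}\big)(dz).$$

*Bounding the first term:* Conditioning on $(\Omega,Y_I)$ fixes $x$ and $S$, and does not affect the other $Y_i$. By Lemma 4.1(i), the $L^p$ norm is at most $Cp\sigma_s$.

*Bounding the second term:* Its absolute value is at most $B_I^*$, which has norm at most $Cp\tau_s$.

*Bounding the third term:* By Lemma 4.1(iii) and (P1), its absolute value is at most $Cs\tau_s+\kappa^s/N$, whatever $x$ is.

Summing over $r$ and using (5), we get
$$\|\Delta_t(g)\|_{L^p(\mathbb P_0)}\le C(p+t)\sum_{s\le t}(\sigma_s+\tau_s).\tag{8}$$

**Step 2.** Let agent 1 use any policy. By (P2), the law of $(\mathbf x(0),\dots,\mathbf x(t))$ has density at most $\Gamma^t$ with respect to its law under $\mathbb P_0$. Therefore
$$\mathbb E\Delta_t(g)^2\le\big(\mathbb E\Delta_t(g)^{2t+2}\big)^{1/(t+1)}\le\Gamma\,\|\Delta_t(g)\|^2_{L^{2t+2}(\mathbb P_0)}.$$
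Apply (8) with $p=2t+2$. ∎

This gives the upper bound for finite games.

**Theorem 4.3.** *Let $b=\log(1/\beta)$. For every MFE of a finite game with $h$ bits,*
$$\mathcal E_N(\boldsymbol\pi^*)\le C\log^2N\left[\frac1{\sqrt N}+\Big(\frac{h\wedge\sqrt N}N\Big)^b\right].$$

*Proof.* We have $F(x,a,\mu^*)\ge V(x)$ everywhere. The infinite population version of (4) and the optimality of $\pi^*$ show that equality holds whenever $\mu^*(x)\pi^*(a|x)>0$. Since $Q\mu^*=\mu^*$, all states stay in the support of $\mu^*$ under $\boldsymbol\pi^*$.

Each $g_a=(1-\beta)F(\cdot,a,\cdot)$ takes values in $[0,1]$, so it is a test function. Replacing $e_t$ by $\mu^*$ in (4) changes the integrand by at most $(1-\beta)^{-1}\sum_a|\Delta_t(g_a)|$. Apply this to $\boldsymbol\pi^*$ and to an arbitrary deviation. Lemma 4.2 gives $\mathcal E_N(\boldsymbol\pi^*)\le C\sum_t\beta^t\eta_t$.

Put $k=h\wedge\sqrt N$. Since $\min(1,4^t/N)\le\min(1,2^t/\sqrt N)$, we have
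$$\eta_t\le C(t+1)\Big[\min\big(1,\sqrt{2^t/N}\big)+\min(1,2^tk/N)\Big].$$
By (3), the error is at most $C\log^2N\,[N^{-(b\wedge1/2)}+(k/N)^{b\wedge1}]$. The result follows from $N^{-b}\le(k/N)^b$ and $k/N\le N^{-1/2}$. ∎

In a regular game, strong convexity squares the error. To see this, we compare a deviation with $\pi^*$ inside the $N$-agent game.

**Theorem 4.4.** *In a regular game with parameters $(d,\kappa)$, we have $\mathcal E_N(\boldsymbol\pi^*)\le C\sqrt{d\log N/N}$. If moreover $\beta\kappa^2<1$ and $\theta=\log\frac1{\beta\kappa^2}$, then*
$$\mathcal E_N(\boldsymbol\pi^*)\le C\left[\frac1N+\log^6N\;\frac{d\wedge N}{N^{1+\theta}}\right].$$

*Proof.* **Step 1.** We first prove that
$$\mathcal E_N(\boldsymbol\pi^*)\le\frac CN+C\sum_t(t+1)\beta^t\eta_t^2.\tag{9}$$

The function $g_*(x,z)=F(x,\pi^*(x),z)$ is a constant multiple of a test function, and $g_*(x,\mu^*)=V(x)$. By (4), the cost of agent 1 under $\boldsymbol\pi^*$ from an initial vector $\mathbf x$ is $V(x_1)+\Psi(\mathbf x)$, where
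$$\Psi(\mathbf x)=\sum_{j\ge0}\beta^j\,\mathbb E_{\mathbf x}\Delta_j(g_*),\qquad|\Psi|\le C.$$

Let $w(\mathbf x,a)$ be the expected value of $\Psi$ after one step from $\mathbf x$, when agent 1 plays $a$ and the others use $\pi^*$. Set
$$H(\mathbf x,a)=F(x_1,a,e[\mathbf x])+\beta w(\mathbf x,a).$$
Then $H(\mathbf x,\pi^*(x_1))=V(x_1)+\Psi(\mathbf x)$. Telescoping this function along a deviation $\gamma$ gives the usual performance difference identity
$$J_1(\gamma,\boldsymbol\pi^*_{-1})-J_1(\boldsymbol\pi^*)=\sum_t\beta^t\,\mathbb E\big[H(\mathbf x(t),a_1(t))-H(\mathbf x(t),\pi^*(x_1(t)))\big].\tag{10}$$
Fix $t$, and write $\mathbf x=\mathbf x(t)$, $a=a_1(t)$ and $a^\circ=\pi^*(x_1^\circ)$. Note that $|a^\circ-\pi^*(x_1)|\le L^*/N$.

*Bounding the $F$ term:* Let $\mathbf g(x,z)=\nabla_aF(x^\circ,\pi^*(x^\circ),z)$. Each coordinate of $\mathbf g/L$ is a test function. The first-order condition at $x_1^\circ$ gives $\langle\mathbf g(x_1,\mu^*),a-a^\circ\rangle\ge0$. Hence Lipschitz continuity and strong convexity give
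$$
\begin{aligned}
F(x_1,a,e_t)-F(x_1,\pi^*(x_1),e_t)&\ge F(x_1^\circ,a,e_t)-F(x_1^\circ,a^\circ,e_t)-C/N\\
&\ge\langle\Delta_t(\mathbf g),a-a^\circ\rangle+\tfrac\rho2|a-a^\circ|^2-C/N.
\end{aligned}
$$

*Bounding the $w$ term:* Fix points $a^l\in\mathsf A$ that form an affine basis of the affine hull of $\mathsf A$. By (c), $w(\mathbf x,\cdot)$ is affine. It is also bounded, so
$$|w(\mathbf x,a)-w(\mathbf x,\pi^*(x_1))|\le C|a-a^\circ|\max_l|w(\mathbf x,a^l)|+C/N.$$

Minimizing over $|a-a^\circ|$, we find that the bracket in (10) is at least
$$-C\Big(\frac1N+|\Delta_t(\mathbf g)|^2+\sum_lw(\mathbf x(t),a^l)^2\Big).$$

Lemma 4.2 gives $\mathbb E|\Delta_t(\mathbf g)|^2\le C\eta_t^2$. For the last sum, consider the policy that follows $\gamma$ before time $t$, plays $a^l$ at time $t$, and follows $\pi^*$ afterwards. Under this policy,
$$w(\mathbf x(t),a^l)=\sum_j\beta^j\,\mathbb E\big[\Delta_{t+1+j}(g_*)\mid\mathbf x(0),\dots,\mathbf x(t)\big].$$
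Jensen's inequality and Lemma 4.2 give $\mathbb Ew(\mathbf x(t),a^l)^2\le C\sum_j\beta^j\eta^2_{t+1+j}$. Summing over $t$ proves (9).

**Step 2.** We now evaluate (9). The first claim follows from $\eta_t^2\le\eta_t$, the bound $\sigma_s+\tau_s\le3\bar\kappa^s\sqrt{h/N}$, and $\beta\bar\kappa<1$.

Suppose that $\beta\kappa^2<1$, so that $\beta\bar\kappa^2<1$. Use $\eta_t^2\le(t+1)^3\sum_{s\le t}(\sigma_s+\tau_s)^2$ and exchange the sums to get
$$\mathcal E_N(\boldsymbol\pi^*)\le\frac CN+\frac C{N^2}\sum_s(s+1)^4\,2^{-\theta s}\,m_s(m_s\wedge h).$$
If $\theta>1$, the sum is at most $CN$, because $m_s(m_s\wedge h)\le2^sN$. If $\theta\le1$, use $m_s\wedge h\le(d\wedge N)\log(3N)$ and (3). The sum is then at most $C(d\wedge N)N^{1-\theta}\log^6N$. ∎

## 5. Lower Bounds for All Local Policies

In this section, we construct games in which the state of an agent is a short summary of its ancestors, and the cost rewards a bet on the overlap between two summaries. The overlap alone would create a predictable bias, which a policy tuned to $N$ could correct. We therefore multiply one summary by a random sign. This sign cannot be read from the agent's own state, but the states of the others carry information about it.

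### 5.1. A General Construction

In all our examples, $\bar p$ does not depend on the action. Given $g:\mathsf X^2\to[-1,1]$, we consider two costs:

- the *linear cost* $\bar c=(1+a\,g(x,z))/2$, with $\mathsf A=\{-1,1\}$;
- the *quadratic cost* $\bar c=(a-g(x,z))^2/2$, with $\mathsf A=[-1,1]$.

Put $M_t=g(x_1(t),e_t)$ and $\hat M_t=\mathbb E[M_t|x_1(t)]$.

**Lemma 5.1.** *In these games, every local profile $\boldsymbol\pi$ satisfies, for every $T\ge0$,*
$$\mathcal E_N(\boldsymbol\pi)\ge\begin{cases}\frac12\beta^T\big(\mathbb E|M_T|-\mathbb E|\hat M_T|\big)&\text{for the linear cost},\\[2pt] \frac12\beta^T\,\mathbb E(M_T-\hat M_T)^2&\text{for the quadratic cost}.\end{cases}$$

*Proof.* Let agent 1 deviate to $-\operatorname{sign}M_t$ in the first case, and to $M_t$ in the second. This does not change the states, and it minimizes the conditional expected cost in every period. The total gain is therefore at least the discounted gain at time $T$. At that time, the best action based on $x_1(T)$ is $-\operatorname{sign}\hat M_T$ or $\hat M_T$, respectively. Comparing the costs gives the bounds. ∎

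The simplest instance is the *coin game*. Here $\mathsf X=\{-1,1\}$ has the discrete metric, states are redrawn uniformly in every period, and $g(x,z)=z$. Then $M_0$ is the mean of $N$ fair signs, and $\hat M_0=x_1(0)/N$. Lemma 5.1 gives an error of at least $1/(4N)$ for the quadratic cost. For the linear cost and $N\ge16$, it gives at least $1/(4\sqrt N)$, since $\mathbb E|M_0|\ge1/(2\sqrt N)$.

The main construction uses an integer $T\ge1$ and the following data:

- a set $\mathsf Y$ with an involution $y\mapsto-y$ and an element $0=-0$;
- a merging operation $\oplus$ on $\mathsf Y$ with $(-y)\oplus(-y')=-(y\oplus y')$;
- a law $\varpi$ on $\mathsf Y$ that is invariant under the involution;
- a function $\psi:\mathsf Y^2\to[-1,1]$ that is odd in each argument.

The *relay game* has states $x=(y^0,\dots,y^{T-1},u,v)\in\mathsf Y^{T+2}$, and
$$g(x,z)=\psi(u(x),v(z)).$$
An agent in state $x$ with a partner in state $z$ moves as follows.

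1. The new $y^0$ is a fresh draw from $\varpi$.
2. For $1\le s<T$, the new $y^s$ is $y^{s-1}(x)\oplus y^{s-1}(z)$.
3. Let $y=y^{T-1}(x)\oplus y^{T-1}(z)$. Draw $\chi$ equal to $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$. The new $(u,v)$ is $(y,0)$, $(-y,0)$ or $(0,y)$, respectively.

The measure $Q^{T+1}\nu$ does not depend on $\nu$, so it is the unique invariant law $\mu^*$. Under $\mu^*$, the register $y^0$ has law $\varpi$ and $v$ is symmetric. Thus $g(x,\mu^*)=0$. With the linear cost, every stationary local policy is an MFE policy. With the quadratic cost, $\pi^*\equiv0$.

In the $N$-agent game, define
$$\xi_i(0)=y^0(x_i(0)),\qquad\xi_i(t+1)=\xi_i(t)\oplus\xi_{j_i(t)}(t),$$
and put $\Lambda=\mathbb E\,\psi(\xi_1(T),\xi_2(T))$. The variables $\xi_i(0)$ are i.i.d. with law $\varpi$.

**Lemma 5.2.** *In a relay game, $\hat M_T=0$ and $\mathbb E|M_T|\ge\Lambda/8$.*

*Proof.* At time $T$, the pair $(u,v)$ of agent $i$ is formed from $\xi_i(T)$ and an independent draw $\chi_i$. Its other registers depend only on the partners and on the fresh draws at times $1,\dots,T$.

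Negate all the $\xi_i(0)$ and all the $\chi_i$, and keep the partners and the fresh draws. This preserves the joint law of these variables. At time $T$, it fixes every $u$ and negates every $v$, so it negates $M_T$. If $\chi_1\ne0$, it fixes $x_1(T)$. If $\chi_1=0$, then $M_T=0$. Hence $\mathbb E[\varphi(x_1(T))M_T]=0$ for every bounded measurable $\varphi$, which proves the first claim.

For the second claim, oddness gives
$$\chi_1\,g(x_1(T),x_i(T))=\mathbf 1_{\{\chi_1\ne0,\ \chi_i=0\}}\,\psi(\xi_1(T),\xi_i(T)).$$
By exchangeability, $\mathbb E|M_T|\ge|\mathbb E[\chi_1M_T]|=\frac{N-1}{4N}|\Lambda|\ge\Lambda/8$. ∎

### 5.2. Regular Games

For regular games, the summary is a signed histogram, as in the count sketch [2]. Merging is damped averaging.

**Theorem 5.3.** *Let $\beta\in(0,1)$, $\kappa\in(0,1]$ and $\theta=\log\frac1{\beta\kappa^2}$. For all $N\ge2$ and $d\in[1,\infty]$, there is a regular game with parameters $(d,\kappa)$ in which every local profile satisfies*
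$$\mathcal E_N(\boldsymbol\pi)\ge c\left[\frac1N+\frac{d\wedge N}{N^{1+\theta}\log N}\right].$$
*The game has $\mathsf A=[-1,1]$, $L=4$, $\rho=1$ and $K_2=L^*=0$. The constant $c$ depends only on $\beta$ and $\kappa$.*

*Proof.* Put $T=\lceil\log(8N)\rceil$. The coin game with quadratic cost is regular and gives the term $1/N$. If $d<T+2$, this proves the theorem. Otherwise, it remains to find a game that gives the second term, since we may then use the worse of the two games.

**Step 1.** Let $k=N\wedge\lfloor d/(T+2)\rfloor$. Let $\mathsf Y$ be the unit ball of $(\mathbb R^k,|\cdot|_1)$, and let $\varpi$ be uniform on its $2k$ vertices. Define
$$y\oplus y'=\frac\kappa2(y+y'),\qquad\psi(y,y')=\frac{|y+y'|_1-|y-y'|_1}2,$$
and take the relay game with quadratic cost. The distance between two states is half the largest $\ell^1$ distance between corresponding registers.

The state space has diameter 1 and dimension $k(T+2)\le d$. Coupling two transitions through the same fresh draw and the same $\chi$ gives $K_1=K_3=\kappa/2$. The function $g$ is 2-Lipschitz in each variable, and $\nabla_aF=a-g$. Thus the game is regular with the stated constants.

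**Step 2.** We bound $\Lambda$ from below. Put $\tilde\xi_i(t)=\kappa^{-t}\xi_i(t)$ and $D_t=\mathbb E|\tilde\xi_1(t)-\tilde\xi_2(t)|^2$, so that $D_0=2$. We have
$$2\big(\tilde\xi_1(t+1)-\tilde\xi_2(t+1)\big)=\big(\tilde\xi_1(t)-\tilde\xi_2(t)\big)+\big(\tilde\xi_{j_1(t)}(t)-\tilde\xi_{j_2(t)}(t)\big).$$
The last difference has conditional mean zero given the past, and its mean square is $(1-1/N)D_t$. Hence $D_{t+1}\le D_t/2$, and
$$\mathbb E|\tilde\xi_1(T)-\tilde\xi_2(T)|_1\le\sqrt{kD_T}\le\tfrac12\sqrt{k/N}.\tag{11}$$

Next, $\frac12(\tilde\xi_1(T)+\tilde\xi_2(T))=\sum_i\alpha_i\xi_i(0)$ for a probability vector $\alpha$ determined by the partners. For fixed $\alpha$, the expected $\ell^1$ norm of this sum is convex and permutation invariant in $\alpha$. It is therefore smallest at the uniform vector, where it equals $k\,\mathbb E|Z|/N$. Here $Z$ is one coordinate of $\sum_i\xi_i(0)$.

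With $r=N/k\ge1$, we have $\mathbb EZ^2=r$ and $\mathbb EZ^4\le r+3r^2\le4r^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt r/2$. Thus
$$\mathbb E|\tilde\xi_1(T)+\tilde\xi_2(T)|_1\ge\sqrt{k/N}.\tag{12}$$

By (11) and (12), $\Lambda\ge\frac14\kappa^T\sqrt{k/N}$. Lemmas 5.1 and 5.2 now give
$$\mathcal E_N(\boldsymbol\pi)\ge2^{-11}(\beta\kappa^2)^T\,\frac kN\ge c\,\frac{d\wedge N}{N^{1+\theta}\log N}.\qquad∎$$

Since their transitions do not depend on the action, these games also satisfy assumptions (a)–(e) of [14] as stated there. Assumptions (f) and (g) of [14] hold once $N$ exceeds a threshold depending only on $\beta$ and $\kappa$.

### 5.3. Finite Games

For finite games, the summary is a min-hash sketch [1], with a sign attached to each entry.

**Theorem 5.4.** *Let $\beta\in(0,1)$, $b=\log(1/\beta)$, $N\ge2^{12}$ and $h\ge4\log^2N$. There is a finite game with $h$ bits and two actions in which every local profile satisfies*
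$$\mathcal E_N(\boldsymbol\pi)\ge c\left[\frac1{\sqrt N}+\Big(\frac{h\wedge\sqrt N}{N\log^2N}\Big)^b\right].$$
*The constant $c$ depends only on $\beta$.*

*Proof.* The coin game with linear cost gives the first term. We construct a game that gives the second.

**Step 1.** Let $k=\lfloor\min(h/(4\log^2N),\sqrt N)\rfloor$. Choose $T$ so that $m=2^{T-1}$ satisfies
$$\frac N{16k}<m\le\frac N{8k}.$$
Then $m\ge4$ and $T+2\le\log N$.

Let $\mathsf Y=([N^3]\times\{-1,1\})^k\cup\{0\}$. A nonzero element has $k$ columns, each holding a *rank* and a *sign*. The remaining data are as follows.

- The involution reverses all signs, and $\varpi$ is uniform on the nonzero elements.
- In each column, $y\oplus y'$ keeps the entry of smaller rank, preferring $y$ in a tie. The element $0$ is neutral.
- The value $\psi(y,y')$ is the product of the two signs in the first column where the ranks agree. It is zero if there is no such column, or if either argument is $0$.

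Take the relay game with linear cost. It has at most $N^{4k(T+2)}\le2^h$ states.

**Step 2.** For $i=1,2$, let $A_i$ be the set of time-0 ancestors of agent $i$ at time $T$, defined as in (7). Each column of $\xi_i(T)$ is copied from a member of $A_i$ with the smallest rank in that column. This member is determined by the partners and the ranks, which are independent of the signs.

Condition on the partners and the ranks. The mean of $\psi(\xi_1(T),\xi_2(T))$ is then 1 if there is a first column with equal ranks and both of its entries come from the same ancestor. Otherwise the mean is 0.

With probability at least $1-kN^2/(2N^3)\ge1/2$, the $N$ initial ranks are distinct within every column. Given this event, the columns order the agents independently and uniformly. A column then has equal ranks exactly when its entries come from the same ancestor, which has probability $|A_1\cap A_2|/|A_1\cup A_2|$. Since $|A_1\cup A_2|\le4m$, we obtain
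$$\Lambda\ge\frac12\,\mathbb E\Big[1-\Big(1-\frac{|A_1\cap A_2|}{4m}\Big)^k\Big]\ge\frac14\,\mathbb E\min\Big\{1,\frac{k|A_1\cap A_2|}{4m}\Big\}.\tag{13}$$

**Step 3.** We show that the right side of (13) is bounded below by an absolute constant. Let $n_s\le2^s$ be the number of ancestors of an agent after $s$ backward steps. In the next step, each partner repeats an index already present with probability at most $2^{s+1}/N$. Hence $\mathbb En_{s+1}\ge2\mathbb En_s-2\cdot4^s/N$, and induction gives $\mathbb En_s\ge2^s-4^s/N$. By Markov's inequality,
$$\mathbb P(n_{T-1}<m/2)\le2m/N\le1/4 .$$

With probability at least $1/2$, agents 1 and 2 therefore both have at least $m/2$ ancestors at time 1. Condition on the partners of periods $1,\dots,T-1$, and suppose that this event occurs. Choose disjoint subsets $H_1,H_2$ of the two sets of time-1 ancestors, each of size $m/4$. Let $Z$ count the indices that occur as $j_i(0)$ both for some $i\in H_1$ and for some $i\in H_2$. Then $Z\le|A_1\cap A_2|$.

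A given index is chosen by $H_1$ with probability $1-(1-1/N)^{m/4}\ge m/(8N)$, and independently the same holds for $H_2$. Thus
$$\mathbb EZ\ge\frac{m^2}{64N}\ge2^{-14}.$$
The events for two different indices are negatively correlated, because $1-2/N\le(1-1/N)^2$. Hence $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability bounded below by an absolute constant. On that event,
$$\frac{kZ}{4m}\ge\frac{km}{512N}\ge2^{-13}.$$

Now (13) gives $\Lambda\ge c$. Lemmas 5.1 and 5.2 yield $\mathcal E_N(\boldsymbol\pi)\ge c\beta^T\ge c(k/N)^b$. Since $k\ge(h\wedge\sqrt N)/(8\log^2N)$, the theorem follows. ∎

## 6. Conclusion

We have determined, up to powers of $\log N$, the smallest Nash error that memoryless local policies can guarantee in two classes of linear mean-field games. These are regular games with $\kappa\le1$ and any dimension $d$, and finite games with $h\ge4\log^2N$ bits. In both classes, the MFE policy is optimal in the worst case up to these factors. The covering number of Lipschitz functions in the bound of [14] can be replaced by the logarithm of the covering number of the state space. The remaining dependence on the state space is necessary when $\beta\kappa^2>1/2$ in the first class, and when $\beta>1/2$ in the second.

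We have not matched the upper bound for regular games with $\kappa>1$, and we have not optimized the logarithms. We also do not know whether agents who remember their own past states can do better, since Lemma 5.2 hides the random sign only from the current state.

## References

[1] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[2] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[3] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[4] I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.

[5] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[6] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47, 2015.

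[7] C. Graham and S. Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Ann. Probab.* 25, 1997.

[8] J. Han, R. Hu and J. Long. A class of dimension-free metrics for the convergence of empirical measures. arXiv:2104.12036.

[9] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[10] J. Jaeger and S. Tessaro. Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*, 2019.

[11] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[12] J. Liu. Nash bounds for entropy-regularized linear-quadratic games with continuous types. arXiv:2611.38871.

[13] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[14] N. Saldi. Linear mean-field games with discounted cost. arXiv:2301.06074, version of January 2023.

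[15] N. Saldi, T. Başar and M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56, 2018.

[16] J. Vuckovic. Propagation of chaos for nonlinear Markov chains. arXiv:2602.07537.

[17] B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024. arXiv:2402.05757.
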